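# Streaming Regression under Weak Excitation: The Memory Cost of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive least squares stores a $d\times d$ matrix. With bounded, adaptively chosen regressors, it is consistent once the smallest eigenvalue $\lambda_n$ of the design outgrows $\log n$. The stochastic gradient recursion stores only a vector, but it can fail when $\lambda_n$ is within a polylogarithmic factor of $n$. We prove that this gap reflects a memory requirement. For every $\gamma\in(0,1)$, an estimator that is consistent whenever $\lambda_n\ge n^{1-\gamma}$ must hold $\Omega(\gamma^2d^2\log n)$ bits at infinitely many times. The bound covers every deterministic estimator, and every randomized estimator when the regressors may depend on its state. A finite-precision implicit update uses $O(\gamma d^2\log n)$ bits, so the optimal order is $d^2\log n$ for each fixed $\gamma$. The condition on randomization is needed: with coins independent of the data, $O(d\log n)$ bits suffice for $\gamma<1/2$.

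## 1 Introduction

In adaptive control, bandit problems and sequential experiments, each regressor is chosen in light of earlier outcomes. Such feedback tends to explore some directions far less than others, and the design becomes increasingly ill-conditioned. The two standard online estimators respond very differently. Least squares tolerates a condition number that grows almost linearly in the sample size [Lai and Wei, 1982], at the price of quadratic storage. The stochastic gradient recursion needs linear storage, but polylogarithmic growth can already make it inconsistent [Chen and Guo, 1986]. That counterexample concerns one recursion, and it says nothing about momentum, averaging, diagonal preconditioning or low-rank sketches. It leaves a basic question: *can any estimator with subquadratic memory be consistent under the excitation that suffices for least squares?* We answer this question in the stochastic regression model of Lai and Wei. The answer is no, even if the condition number is promised to be at most $n^{0.01}$.

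### 1.1 Related Works

**Consistency without persistent excitation.** For regressors of unit norm, Chen [1982] proved that least squares is consistent when the condition number is $O(n^\gamma)$ with $\gamma<1/2$. Lai and Wei [1982] showed that $\lambda_n/\log n\to\infty$ is enough. For the stochastic gradient recursion, condition number $O((\log n)^\alpha)$ suffices for $\alpha\le1/3$ [Guo, 1993] and does not suffice for $\alpha>1$ [Chen and Guo, 1986]. Yao and Zhang [2025] extended sufficiency to all $\alpha<1$ and proposed studying other step-size rules. We know of no published result in this setting that excludes consistency on the basis of memory alone.

**Memory lower bounds.** Quadratic space bounds are known for solving a regression problem on a finite adversarial stream [Clarkson and Woodruff, 2009, Dagan et al., 2019]. For independent Gaussian samples, Sharan et al. [2019], following Raz [2016], showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples for accuracy $\epsilon$. A recent preprint obtains $\Omega(d\log(1/\epsilon))$ samples for $o(d^2)$ bits [OpenAI, 2026]. These results limit what can be achieved at a given horizon. They do not prevent eventual convergence, and gradient descent does converge on Gaussian samples. Our Lemma B.3 is an accuracy bound of the same kind, which we prove for memory far above $d^2$ bits. The main new step turns this limit on accuracy into exact indistinguishability of two distant parameters.

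### 1.2 Contributions

- **A quadratic lower bound for consistency:** Under any polynomial bound on the condition number, consistency requires $\Omega(d^2\log n)$ bits (Theorem 4.1). This holds without noise, with unlimited computation, and for estimating one coordinate that is known to be 0 or 1.

- **A matching deterministic estimator:** A selective implicit update attains order $d^2\log n$, including under the Lai–Wei condition. It needs only $o(\log n)$ bits when the condition number has a given subpolynomial bound (Theorem 4.4 and Corollary 4.5).

- **A separation through private randomness:** If the estimator's coins are independent of the data, then $O(d\log n)$ bits suffice for every $\gamma<1/2$ (Theorem 4.6).

## 2 Background

**Stochastic regression.** We observe
$$y_n=\phi_n^\top\theta+\varepsilon_n,\qquad n=1,2,\dots,$$
where $\theta\in\mathbb R^d$ is unknown. Write $S_n=\sum_{i\le n}\phi_i\phi_i^\top$ and $\lambda_n=\lambda_{\min}(S_n)$. Norms are Euclidean, and $\|x\|_G^2=x^\top Gx$.

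**Streaming estimators.** An estimator with memory $M(\cdot)$ has a fixed initial state $Z_0$. Its state $Z_n$ takes at most $2^{M(n)}$ values, and
$$Z_n=U_n(Z_{n-1},\phi_n,y_n,\xi_n),\qquad \widehat\theta_n=O_n(Z_n).$$
The maps $U_n$ and $O_n$ are arbitrary measurable functions. The variable $\xi_n$ is a fresh random seed, and the estimator is *deterministic* if it ignores these seeds. The clock and all computation are free. Only the information carried from one observation to the next is charged.

**Assumption 2.1 (Predictable design).** The observations and states are adapted to a filtration $(\mathcal F_n)$. Each $\phi_n$ is $\mathcal F_{n-1}$-measurable and $\|\phi_n\|\le1$. For some $\sigma>0$, $\mathbb E(e^{t\varepsilon_n}\mid\mathcal F_{n-1})\le e^{\sigma^2t^2/2}$ for all real $t$.

As usual in closed loop, the next regressor may depend on the whole past. For a randomized estimator this includes its state, as in the white-box streaming model of Ajtai et al. [2022].

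**Weak excitation.** For $\gamma\in(0,1)$ we consider the condition
$$\text{almost surely,}\quad \lambda_n\ge n^{1-\gamma}\quad\text{for all large }n. \tag{$E_\gamma$}$$
It implies that the condition number of $S_n$ is eventually at most $n^\gamma$. It is much stronger than the Lai–Wei condition $\lambda_n/\log n\to\infty$.

**Memory cost of consistency.** Define
$$W(d,\gamma)=\inf\ \limsup_{n\to\infty}\frac{M(n)}{\log_2 n}.$$
The infimum runs over estimators that converge in probability to $\theta$, for every $\theta$, whenever Assumption 2.1 and $(E_\gamma)$ hold. Thus $W(d,\gamma)$ counts the words of $\log_2n$ bits needed for consistency.

## 3 Estimation via Finite-Precision Procedures

**Selective implicit update.** An implicit update evaluates the residual at the new iterate [Toulis and Airoldi, 2017]. We apply such an update only when the incoming regressor has large leverage. This selection rule comes from selective sampling [Strehl and Littman, 2007, Cesa-Bianchi et al., 2009].

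> **Algorithm 1: Selective implicit update**
>
> **Input:** a nondecreasing function $h\ge2$. Set $j=0$, $G=I$, $b=0$.
>
> For $n=1,2,\dots$:
> 1. If $\phi_n^\top G^{-1}\phi_n<h(n)^{-2}$, reject the observation and go to step 5.
> 2. Set $j\leftarrow j+1$ and $P=\lceil\log_2(2\sqrt d\,j\,h(n))\rceil$.
> 3. Clip $y_n$ to $[-j,j]$. Round this value and the entries of $\phi_n$ toward zero to multiples of $2^{-P}$, obtaining $\tilde y$ and $\tilde\phi$.
> 4. Set $G\leftarrow G+\tilde\phi\tilde\phi^\top$ and $b\leftarrow b+\tilde\phi\tilde y$.
> 5. Output $\widehat\theta_n=G^{-1}b$.

Let $G_n$ be the matrix after time $n$.

**Proposition 3.1 (Implicit form and storage).** At an accepted observation,
$$\widehat\theta_n=\widehat\theta_{n-1}+G_{n-1}^{-1}\tilde\phi\,(\tilde y-\tilde\phi^\top\widehat\theta_n)
=\widehat\theta_{n-1}+\frac{\tilde y-\tilde\phi^\top\widehat\theta_{n-1}}{1+\tilde\phi^\top G_{n-1}^{-1}\tilde\phi}\,G_{n-1}^{-1}\tilde\phi .$$
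At most $64d^2h(n)^4$ observations are accepted by time $n$. The state occupies at most $C_0d^2\log(d\,h(n))$ bits, where $C_0$ is universal.

**Sketching on separated time scales.** The second procedure compresses each block of data into one random linear equation. The blocks grow so quickly that the older equations need far fewer digits than the newest one.

> **Algorithm 2: Randomized block sketch**
>
> **Input:** $\gamma\in(0,1/2)$. Set $\nu=(1-2\gamma)/4$, $t_0=2$ and $t_k=t_{k-1}^{\lceil1/\nu\rceil}$. The initial output is $0$.
>
> For $k=1,2,\dots$:
> 1. Draw $u_k$ uniformly from $t_{k-1}^{-1}\{1,\dots,t_{k-1}\}^d$. Set $(\psi_k,\zeta_k)=0\in\mathbb R^d\times\mathbb R$.
> 2. For $t_{k-1}<n\le t_k$, let $\bar y_n$ be $y_n$ clipped to $[-n,n]$. Round the entries of $(u_k^\top\phi_n)(\phi_n,\bar y_n)$ to multiples of $2^{-\lceil2\log_2n\rceil}$, and add the result to $(\psi_k,\zeta_k)$.
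> 3. If $d$ divides $k$, solve $\psi_i^\top x=\zeta_i$ for $k-d<i\le k$, taking $x=0$ if the system is singular. Clip the entries of $x$ to $[-t_k,t_k]$ and round them to multiples of $1/t_k$. Make this the new output, and erase the $d$ equations and their seeds.

**Proposition 3.2 (Storage of the sketch).** Algorithm 2 uses at most $C_0(d\log(2n)+d^2\log(2d))$ bits at time $n$, where $C_0$ is universal.

## 4 Memory Analysis of Consistent Estimation

### 4.1 Lower Bound for Arbitrary Estimators

We begin with the main result. The subscript $d$ denotes the last coordinate of a vector.

**Theorem 4.1 (Quadratic memory is necessary).** Let $d\ge7$ and $\gamma\in(0,1)$. Let the errors be i.i.d. with any fixed law, possibly the point mass at zero. Suppose that an estimator satisfies
$$M(n)\le\frac{\gamma^2d^2}{1000}\log_2n\qquad\text{for all large }n.$$
Then there are a parameter $\theta$, with $\|\theta\|\le\sqrt2$ and $\theta_d\in\{0,1\}$, and a design such that:

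1. each $\phi_n$ has unit norm and is a deterministic function of $Z_0,\dots,Z_{n-1}$;
2. condition $(E_\gamma)$ holds;
3. $\displaystyle\limsup_{n\to\infty}\ \mathbb P\big(|\widehat\theta_{n,d}-\theta_d|\ge\tfrac12\big)\ge\tfrac12$.

The proof starts from a singular design on which two parameters $(p,0)$ and $(q,1)$ fit equally well. Limited memory prevents the estimator from locating $p$ or $q$ to high accuracy. We then repeatedly redraw $q$ from its conditional law given $p$ and the current state. This leaves the law of the state unchanged, but it moves $q$ far enough to excite the missing direction. Afterwards only $(p,0)$ fits the data. Redrawing $p$ instead leaves only $(q,1)$, and the state has the same law in both cases.

**Remark 4.2 (Scope of the bound).** For a deterministic estimator, the design is a function of past observations. If there is also no noise, it is a fixed sequence of unit vectors. The proof uses only that each response is drawn afresh from a law determined by $\phi_n^\top\theta$. The theorem therefore also holds for logistic regression and other generalized linear models.

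**Remark 4.3 (Comparison on algorithm classes).** The counterexample of Chen and Guo [1986] needs only polylogarithmic ill-conditioning, but it applies to one recursion. Theorem 4.1 needs a small power of $n$. For large $d$ it applies to every method that stores $o(d^2)$ numbers of $O(\log n)$ bits each. This includes finite-precision gradient methods with adaptive step sizes, momentum, averaging, or preconditioners of rank $o(d)$.

### 4.2 Upper Bounds

We next show that the order in Theorem 4.1 is attained.

**Theorem 4.4 (Error of the selective implicit update).** Under Assumption 2.1, Algorithm 1 almost surely satisfies
$$\lambda_n\|\widehat\theta_n-\theta\|^2=O\Big(\Big\{2+\sum_{i\le n}h(i)^{-2}\Big\}\log h(n)\Big).$$

**Corollary 4.5 (Memory cost of consistency).** There is a universal constant $C_1$ such that the following hold for $d\ge7$.

1. For every $\gamma\in(0,1)$,
$$\frac{\gamma^2d^2}{1000}\le W(d,\gamma)\le C_1\gamma d^2.$$
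2. If $(E_\gamma)$ is replaced by $\lambda_n/\log n\to\infty$ almost surely, the corresponding infimum lies between $d^2/1000$ and $C_1d^2$.
3. If $(E_\gamma)$ is replaced by $\lambda_n\ge n/h_0(n)$ eventually almost surely, for a given $h_0(n)=n^{o(1)}$, the infimum is zero.

All three upper bounds are attained by deterministic, strongly consistent estimators.

Finally, we consider coins that have no influence on the data.

**Theorem 4.6 (Linear memory with independent coins).** Let $\gamma<1/2$, and suppose that Assumption 2.1 and $(E_\gamma)$ hold. If $(u_k)$ is independent of the whole sequence $(\phi_n,y_n)$, then Algorithm 2 satisfies $\widehat\theta_n\to\theta$ almost surely.

**Remark 4.7 (Comparison on randomization).** For fixed $\gamma<1/2$, deterministic estimators need $\Theta(d^2)$ words, while independent coins reduce this to $O(d)$. The dependence of the design on the state in Theorem 4.1 therefore cannot be removed for randomized estimators. Algorithm 2 serves only to establish this separation. Its guaranteed rate is a power of $n$ whose exponent is exponentially small in $d$.

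## 5 Conclusion

For predictable designs, consistency costs $\Theta(d^2\log n)$ bits under every fixed polynomial excitation condition $(E_\gamma)$, and also under the Lai–Wei condition. In this sense the storage used by least squares has the optimal order. The results are asymptotic in $n$ for each $d$. Two questions remain open. We have not determined the dependence of $W(d,\gamma)$ on $\gamma$ as $\gamma\to0$. We also do not know whether independent coins permit linear memory when $\gamma\ge1/2$ and the responses are noisy.

## Appendix A: Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** At an accepted observation,
$$(G_{n-1}+\tilde\phi\tilde\phi^\top)\widehat\theta_n=G_{n-1}\widehat\theta_{n-1}+\tilde\phi\tilde y.$$
This gives the first identity, and the Sherman–Morrison formula gives the second.

The $j$th accepted regressor satisfies $\|\tilde\phi\|\le1$ and
$$\|\tilde\phi-\phi_n\|\le\frac1{2jh(n)}. \tag{1}$$
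Since $G_{n-1}\succeq I$, it follows that $\|\tilde\phi\|_{G_{n-1}^{-1}}\ge1/(2h(n))$. The determinant of $G$ is multiplied by $1+\|\tilde\phi\|^2_{G_{n-1}^{-1}}$. If $j$ observations have been accepted by time $n$, monotonicity of $h$ gives
$$\frac{j}{8h(n)^2}\le\log\det G_n\le d\log(1+j)\le d\sqrt j. \tag{2}$$
Hence $j\le64d^2h(n)^4$.

The precision $P$ never decreases. All entries of $G$ and $b$ are therefore multiples of $2^{-2P}$, with magnitude at most $(1+j)^2$. Each needs $O(\log(d\,h(n)))$ bits. ∎

**Proof of Proposition 3.2.** At a time $n$ in block $k$, the current seed, equation and output use $O(d\log(dn))$ bits. A completed block $i$ uses $O(d\log(dt_i))$ bits. At most $d$ completed blocks are stored, and $\sum_{i<k}\log t_i\le2\log t_{k-1}\le2\log n$. ∎

## Appendix B: Proof of the Lower Bound

Set
$$m=d-1,\qquad \ell=\lceil m/3\rceil,\qquad r=\lfloor m/3\rfloor .$$
For $d\ge7$ we have $r\ge2$, $r\ge2d/9$, $3\ell\ge m$ and $\ell+2r\le m$. In this appendix, $C$ depends only on $d$ and may change between occurrences. We write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$.

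### B.1 Preliminary Lemmas

For a measurable $g:\mathbb R^m\to[0,1]$, define
$$[g]=\sup_{x\in\mathbb R^m,\ \rho>0}\ \rho^{-(m-r)}\int_{B(x,\rho)}g(q)\,dq .$$

**Lemma B.1.** Let $B$ be a ball of radius $\rho$. Let $H$ be an affine subspace of dimension at most $r-2$ that meets $B$. Then
$$\int_Bg(q)\,\operatorname{dist}(q,H)^{-\ell}\,dq\le C[g]\,\rho^{m-r-\ell}.$$

*Proof.* Let $0<\eta\le2\rho$. The projection of $B$ onto $H$ can be covered by at most $(4\rho/\eta)^{r-2}$ balls of radius $\eta$. Doubling their radii covers all points of $B$ within distance $\eta$ of $H$. The integral of $g$ over those points is therefore at most $C[g]\rho^{r-2}\eta^{m-2r+2}$.

The set $H$ is Lebesgue null, and every point of $B$ is within $2\rho$ of it. Summing over the shells $\eta/2<\operatorname{dist}(q,H)\le\eta$, with $\eta=2^{1-i}\rho$, bounds the integral by
$$C[g]\rho^{m-r-\ell}\sum_{i\ge0}2^{-i(m-2r+2-\ell)}.$$
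The series converges because $\ell+2r\le m$. ∎

The next lemma controls the effect of one batch of equations. Its moment computation follows the classical treatment of plane transforms and projected measures [Drury, 1984, Mattila, 1995].

**Lemma B.2.** Let $A$ be an $\ell\times m$ matrix with independent standard normal entries. Let $f_1,\dots,f_N\ge0$ be measurable functions of $(A,y)$ that sum to one. Let $g_1,\dots,g_N$ take values in $[0,1]$ and satisfy $[g_z]\le K$. Then
$$g(q)=\mathbb E\sum_{z=1}^Nf_z(A,Aq)\,g_z(q)$$
satisfies $[g]\le CN^{1/r}K$.

*Proof.* Fix a ball $B$ of radius $\rho$. Almost surely $A$ has full row rank. The image of the measure $g_z\mathbf 1_B\,dq$ under $A$ then has a density $\pi_z(y\mid A)$ on $\mathbb R^\ell$, which vanishes outside $AB$. We have $\sum_zf_z\pi_z\le(\sum_z\pi_z^r)^{1/r}$. Hölder's inequality gives
$$\int_Bg=\mathbb E\int\sum_zf_z\pi_z\,dy
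\le\big(\mathbb E\operatorname{vol}(AB)\big)^{1-1/r}\Big(\sum_z\mathbb E\int\pi_z^r\,dy\Big)^{1/r}. \tag{3}$$
For the first factor,
$$\mathbb E\operatorname{vol}(AB)=\omega_\ell\rho^\ell\,\mathbb E\det(AA^\top)^{1/2}\le C\rho^\ell.$$

For the second factor, write $\int\pi_z^r\,dy=\int_Bg_z(q_1)\pi_z(Aq_1\mid A)^{r-1}dq_1$. Lebesgue differentiation and Fatou's lemma yield
$$\mathbb E\int\pi_z^r\,dy\le\liminf_{\eta\downarrow0}\int_{B^r}\prod_{i=1}^rg_z(q_i)\,
\frac{\mathbb P\big(\|A(q_i-q_1)\|\le\eta,\ 2\le i\le r\big)}{(\omega_\ell\eta^\ell)^{r-1}}\,dq_1\cdots dq_r .$$
Let $D_i$ be the distance from $q_i$ to the affine hull of $q_1,\dots,q_{i-1}$. Given the preceding differences $A(q_j-q_1)$, $j<i$, the vector $A(q_i-q_1)$ is Gaussian with covariance $D_i^2I_\ell$. Its conditional density is at most $D_i^{-\ell}$, so the ratio in the integral is at most $\prod_{i=2}^rD_i^{-\ell}$.

Integrate $q_r,\dots,q_2$ in that order using Lemma B.1, and then integrate $q_1$. This gives
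$$\mathbb E\int\pi_z^r\,dy\le K\rho^{m-r}\big(CK\rho^{m-r-\ell}\big)^{r-1}.$$
On substitution into (3), the powers of $\rho^\ell$ cancel. We obtain $\int_Bg\le CN^{1/r}K\rho^{m-r}$. ∎

**Lemma B.3 (Accuracy from a finite memory).** Let $q$ be uniform on the unit ball of $\mathbb R^m$. Let $A_1,\dots,A_J$ be independent copies of $A$, independent of $q$. Starting from a fixed $Y_0$, suppose that $Y_j$ takes at most $2^{M_j}$ values and is generated from $(Y_{j-1},A_j,A_jq)$ using fresh randomness. If $q'$ is generated from $Y_J$ using fresh randomness, then for all $s>0$,
$$\mathbb P(\|q'-q\|\le s)\le s^r\,C^J\,2^{(M_1+\dots+M_J)/r}.$$

*Proof.* For $x\in\mathbb R^m$, let $g_{j,z}(x)$ be the probability of ending with $\|q'-x\|\le s$ when the procedure is continued from $Y_j=z$ with hidden vector $x$.

By Fubini's theorem, $\int g_{J,z}=\omega_ms^m$. The integral of $g_{J,z}$ over a ball of radius $\rho$ is thus at most $\omega_m\min(s,\rho)^m\le\omega_ms^r\rho^{m-r}$. Hence $[g_{J,z}]\le\omega_ms^r$.

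Apply Lemma B.2, taking the $f$'s to be the transition probabilities out of a given state. This yields
$$\max_z[g_{j-1,z}]\le C\,2^{M_j/r}\max_z[g_{j,z}].$$
The required probability is $\omega_m^{-1}\int_{B(0,1)}g_{0,Y_0}\le\omega_m^{-1}[g_{0,Y_0}]$, and iterating proves the claim. ∎

### B.2 Proof of Theorem 4.1

Put
$$\mu=\frac{\gamma^2d^2}{1000},\qquad \beta=\frac1{1-\gamma/4},\qquad L_k=\lceil2^{\beta^k}\rceil,\qquad n_k=3\ell\sum_{i=1}^kL_i .$$
Epoch $k$ consists of the times $n_{k-1}<n\le n_k$. Since $r\ge2d/9$, we have $\mu<\gamma^2r^2/48$. We can therefore fix $\tau$ with
$$\frac{12\mu}{\gamma r^2}<\tau<\frac\gamma4. \tag{4}$$
We will also use
$$n_k\le6\ell k\,2^{\beta^k},\qquad (1-\gamma)\beta^2\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2. \tag{5}$$

**Step 1. A reference experiment.** Let $A_1,A_2,\dots$ be independent standard Gaussian $\ell\times m$ matrices. Running epoch $k$ *with the pair $(p,q)$* means the following. Process the three batches $A_{3k-2},A_{3k-1},A_{3k}$ in order. For each row $a^\top$, present $L_k$ observations with fresh errors and
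$$\phi=\frac{(a,\ a^\top(p-q))}{\|(a,\ a^\top(p-q))\|},\qquad
y=\frac{a^\top p}{\|(a,\ a^\top(p-q))\|}+\varepsilon .$$
These observations satisfy both
$$y=\phi^\top(p,0)+\varepsilon\qquad\text{and}\qquad y=\phi^\top(q,1)+\varepsilon. \tag{6}$$
Apart from the errors, batch $j$ is a function of $(A_j,A_jp,A_jq)$.

In the reference experiment, $p$ and $q$ are independent and uniform on the unit ball of $\mathbb R^m$, and every epoch is run with this same pair. Fix regular conditional laws in this experiment,
$$Q_k(\cdot\mid p,z)=\operatorname{Law}(q\mid p,Z_{n_k}=z),\qquad
P_k(\cdot\mid q,z)=\operatorname{Law}(p\mid q,Z_{n_k}=z),$$
both supported on the unit ball.

**Step 2. Two indistinguishable experiments.** Both experiments start with an independent uniform pair $(p_1,q_1)$ and run epoch $k$ with $(p_k,q_k)$.

- In experiment 0, keep $p_{k+1}=p_k$ and draw $q_{k+1}$ afresh from $Q_k(\cdot\mid p_k,Z_{n_k})$.
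- In experiment 1, keep $q_{k+1}=q_k$ and draw $p_{k+1}$ afresh from $P_k(\cdot\mid q_k,Z_{n_k})$.

By (6), experiment 0 follows the regression model with $\theta=(p_1,0)$. Experiment 1 follows it with $\theta=(q_1,1)$. Replacing hidden variables by conditional copies to preserve marginals is a standard device, related to the mimicking construction of Gyöngy [1986].

We claim that in either experiment, $(p_k,q_k,Z_n)$ has the reference law of $(p,q,Z_n)$ for $n_{k-1}\le n\le n_k$. This is clear for $k=1$ and $n=0$. Suppose it holds at the start of epoch $k$. That epoch's matrices, errors and seeds are independent of the past, so the claim holds throughout the epoch. In experiment 0, the pair $(p_k,Z_{n_k})$ then has its reference law, and $q_{k+1}$ has the reference conditional law given this pair. The claim thus holds at the start of epoch $k+1$. Experiment 1 is symmetric.

In particular, $Z_n$ has the same law in both experiments for every $n$. Therefore
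$$\mathbb P_0\big(\widehat\theta_{n,d}\ge\tfrac12\big)+\mathbb P_1\big(\widehat\theta_{n,d}<\tfrac12\big)=1. \tag{7}$$

**Step 3. The redrawn vector moves.** Let $\Delta_k=p_k-q_k$ and $\delta_k=\|\Delta_{k+1}-\Delta_k\|$. In experiment 0, $\delta_k=\|q_{k+1}-q_k\|$. By Step 2, this has the law of $\|q'-q\|$ in the reference experiment, where $q'$ is drawn from $Q_k(\cdot\mid p,Z_{n_k})$.

Condition on $p$. The states at the ends of the first $3k$ batches then satisfy the hypotheses of Lemma B.3. Their memory sizes sum to at most
$$3\mu\sum_{i\le k}\log_2n_i+O(1)\le\frac{12\mu}{\gamma}\beta^k+O(k\log(k+1)).$$
Here we used (5) and $\sum_{i\le k}\beta^i\le4\beta^k/\gamma$. The lemma gives
$$\log_2\mathbb P_0\big(\delta_k\le2^{-\tau\beta^k}\big)\le-\Big(r\tau-\frac{12\mu}{\gamma r}\Big)\beta^k+O(k\log(k+1)).$$
By (4), these probabilities are summable. Conditioning on $q$ gives the same bound in experiment 1. The Borel–Cantelli lemma shows that in both experiments, almost surely,
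$$\delta_k>2^{-\tau\beta^k}\qquad\text{for all large }k. \tag{8}$$

**Step 4. The design is excited.** Let $\bar A_k$ be the square matrix formed by the first $m$ of the $3\ell$ rows of epoch $k$. The distance from any row to the span of the other rows is distributed as $|N(0,1)|$. The smallest singular value is at least $m^{-1/2}$ times the least of these distances. Hence
$$\mathbb P\big(\sigma_{\min}(\bar A_k)\le k^{-2}\big)\le m^{3/2}k^{-2}.$$
Almost surely, for all large $k$, we therefore have $\sigma_{\min}(\bar A_k)>k^{-2}$. By Gaussian tail bounds, all rows $a$ of epoch $k$ also eventually satisfy $5\|a\|^2\le k$. Since $\|\Delta_k\|\le2$, the squared normalizing factors in Step 1 are then at most $k$.

Take any unit vector $x=(w,t)\in\mathbb R^m\times\mathbb R$. For large $k$, epochs $k-1$ and $k$ give
$$x^\top S_{n_k}x\ge L_{k-1}k^{-5}D^2,\qquad D=\max\{\|w+t\Delta_{k-1}\|,\ \|w+t\Delta_k\|\}.$$
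The triangle inequality gives $|t|\delta_{k-1}\le2D$ and $\|w\|\le D+2|t|$. Since $\delta_{k-1}\le2$,
$$1\le\|w\|+|t|\le D+\frac{6D}{\delta_{k-1}}\le\frac{8D}{\delta_{k-1}}.$$
Combining this with (8), we obtain
$$\lambda_{n_k}\ge\frac{2^{(1-2\tau)\beta^{k-1}}}{64k^5}.$$
On the other hand, (5) gives
$$n_{k+1}^{1-\gamma}\le6\ell(k+1)\,2^{(1-\gamma/2)\beta^{k-1}}.$$
As $2\tau<\gamma/2$, eventually $\lambda_{n_k}\ge n_{k+1}^{1-\gamma}$. The sequence $\lambda_n$ is nondecreasing, so $(E_\gamma)$ holds in both experiments.

**Step 5. Fixing the parameter and the design rule.** By (7), in at least one experiment,
$$\limsup_n\mathbb P\big(|\widehat\theta_{n,d}-\theta_d|\ge\tfrac12\big)\ge\tfrac12.$$
Work in that experiment. Realize each conditional draw in Step 2 as a measurable function of its conditioning variables and an independent uniform variable. Let $X$ collect these uniform variables, the initial pair, and all the matrices $A_j$. Then $X$ is independent of the errors and the estimator's seeds. Given $X$, the parameter is fixed and each regressor is a deterministic function of earlier states.

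Let $e_n(X)$ be the conditional probability of the event in the last display. The reverse Fatou lemma gives $\mathbb E\limsup_ne_n(X)\ge1/2$. Hence $\limsup_ne_n(X)\ge1/2$ with positive probability. By Step 4 and Fubini's theorem, $(E_\gamma)$ holds conditionally on almost every value of $X$. Any value with both properties proves the theorem. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.4

A regressor rejected at time $i\le n$ satisfies
$$\phi_i\phi_i^\top\preceq h(i)^{-2}G_{i-1}\preceq h(i)^{-2}G_n.$$
By (1), the $j$th accepted regressor satisfies $\phi\phi^\top\preceq2\tilde\phi\tilde\phi^\top+I/(8j^2)$. Summing both kinds of terms gives
$$S_n\preceq\Big\{2+\sum_{i\le n}h(i)^{-2}\Big\}G_n. \tag{9}$$

Write the $j$th accepted response as $\tilde y=\tilde\phi^\top\theta+\varepsilon+e_j$. Acceptance is predictable. For $j>2\|\theta\|$, the probability that a $j$th acceptance occurs and is clipped is thus at most $4\sigma^2/j^2$. Almost surely, clipping occurs only finitely often. For all other acceptances, $|e_j|\le(1+\|\theta\|)/j$. Hence $\sum_je_j^2<\infty$ almost surely.

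With sums taken over the acceptances up to time $n$,
$$G_n(\widehat\theta_n-\theta)=-\theta+\sum\tilde\phi\,e_j+\sum\tilde\phi\,\varepsilon .$$
In the norm $\|\cdot\|_{G_n^{-1}}$, the first term is at most $\|\theta\|$. The second is at most $(\sum_je_j^2)^{1/2}$, because $\sum\tilde\phi\tilde\phi^\top\preceq G_n$.

For the third term, apply Lemma D.1 to the predictable vector that equals $\tilde\phi$ at acceptances and zero otherwise. Letting the failure probability tend to zero shows that its squared norm is almost surely $O(1+\log\det G_n)$. By (2) and the bound on $j$, this is $O(\log h(n))$. Thus $\|\widehat\theta_n-\theta\|_{G_n}^2=O(\log h(n))$, and (9) completes the proof. ∎

### C.2 Proof of Corollary 4.5

The lower bound in part 1 follows from Theorem 4.1. Every $(E_\gamma)$ implies the Lai–Wei condition, so letting $\gamma\uparrow1$ gives the lower bound in part 2.

With $h(n)=2n$, Theorem 4.4 gives squared error $O(\log n/\lambda_n)$. Together with Proposition 3.1, this proves the upper bound in part 2, and in part 1 for $\gamma>1/3$.

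Now suppose that $h(n)\to\infty$, that $h(n)/n^{1/3}$ is nonincreasing, and that $\lambda_n\ge n/h(n)$ eventually. Then $h(i)\ge h(n)(i/n)^{1/3}$ for $i\le n$, so
$$\sum_{i\le n}h(i)^{-2}\le\frac{3n}{h(n)^2}.$$
Also $n/h(n)^2\to\infty$. Theorem 4.4 therefore gives squared error $O(\log h(n)/h(n))$, which tends to zero. Taking $h(n)=2n^\gamma$ proves part 1 for $\gamma\le1/3$.

For part 3, take
$$h(n)=\sup_{i\ge1}\ \{2+\log i+h_0(i)\}\min\{1,(n/i)^{1/3}\}.$$
This function is nondecreasing, unbounded and at least $h_0$, and $h(n)/n^{1/3}$ is nonincreasing. It is $O(n^\epsilon)$ for every $\epsilon\in(0,1/3)$. Proposition 3.1 then gives $M(n)=o(\log n)$. ∎

### C.3 Proof of Theorem 4.6

Call each group of $d$ blocks that are solved together a *round*. In this proof, $C$ may depend on $d$, $\sigma$ and $\theta$. Let $H_k=S_{t_k}-S_{t_{k-1}}$.

**Step 1. Accuracy of each equation.** The total rounding error in each accumulated entry is at most $\sum_{n\ge3}n^{-2}<1$. Hence $\|\psi_k-H_ku_k\|\le\sqrt d$ and $\|\psi_k\|\le Ct_k$.

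Almost surely, only finitely many responses are clipped. By the sub-Gaussian martingale bound, each coordinate of $\sum_{t_{k-1}<n\le t_k}\phi_n\varepsilon_n$ exceeds $\sigma\sqrt{2t_k\log t_k}$ in magnitude with probability at most $2/t_k$. Almost surely, for all large $k$,
$$|\zeta_k-\psi_k^\top\theta|\le C\sqrt{t_k\log t_k}. \tag{10}$$
Since $1-\gamma=1/2+2\nu$, condition $(E_\gamma)$ also gives, for large $k$,
$$\lambda_{\min}(H_k)\ge t_k^{1-\gamma}-t_{k-1}\ge\tfrac12t_k^{1/2+2\nu}.$$

**Step 2. Independence of the equations.** Let $V_k$ be the span of the vectors $\psi_i$ with $i>k$ in the same round as $k$. Its dimension is less than $d$. Choose a unit vector $v_k\perp V_k$ as a measurable function of those vectors. Then $H_kv_k$ depends only on the data and later seeds, so it is independent of $u_k$.

A nonzero vector $x$ has a coordinate of magnitude at least $\|x\|/\sqrt d$. Conditioning on the other coordinates of $u_k$ gives
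$$\mathbb P\big(|x^\top u_k|<k^{-2}\|x\|\big)\le2\sqrt d\,k^{-2}+t_{k-1}^{-1}.$$
The bound is trivial for $x=0$, and it is summable in $k$. Apply it with $x=H_kv_k$. Almost surely, for all large $k$,
$$D_k:=\operatorname{dist}(\psi_k,V_k)\ge|v_k^\top\psi_k|\ge\frac{t_k^{1/2+2\nu}}{4k^2}. \tag{11}$$
In particular, the system is nonsingular in every sufficiently late round.

**Step 3. Back substitution.** Consider such a round, and let $e$ be the exact solution of its system minus $\theta$. Let $E_k$ be the norm of the projection of $e$ onto $\operatorname{span}(\psi_k,V_k)$, and let $E_k'$ be the norm of its projection onto $V_k$. Then $E_k'=0$ for the last block of the round, and $E_k'=E_{k+1}$ otherwise. Splitting $\psi_k$ into its components along $V_k$ and $V_k^\perp$ gives
$$E_k\le E_k'+\frac{|\psi_k^\top e|+\|\psi_k\|E_k'}{D_k}.$$

We show by backward induction within the round that $E_k\le t_k^{-\nu}$. The induction hypothesis gives $E_k'\le t_{k+1}^{-\nu}\le1/t_k$. By (10) and (11),
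$$E_k\le\frac1{t_k}+Ck^2\sqrt{\log t_k}\;t_k^{-2\nu}\le t_k^{-\nu}$$
for all large $k$. For the first block of the round, $E_k=\|e\|$. The exact solutions therefore converge to $\theta$. The final clipping is eventually inactive, and the final rounding error tends to zero. ∎

## Appendix D: Auxiliary Lemma

**Lemma D.1** (Abbasi-Yadkori et al. [2011], Theorem 1). Let the errors satisfy Assumption 2.1, let $x_n\in\mathbb R^d$ be $\mathcal F_{n-1}$-measurable, and put $V_n=I+\sum_{i\le n}x_ix_i^\top$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $n$,
$$\Big\|\sum_{i\le n}x_i\varepsilon_i\Big\|_{V_n^{-1}}^2\le2\sigma^2\log\frac{\det(V_n)^{1/2}}{\delta}.$$
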